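# Approximate Controllability of Fractional Systems with Analytic Control Delays: Irrational Orders and a Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fractional systems of order $0<\alpha<1$, governed by a positive self-adjoint operator with compact inverse, in which one control acts through several time-varying delays. Debbouche and Torres test approximate controllability by a resolvent condition that does not involve the delays. We prove that this test is correct, at every final time and for all pairwise distinct, positive, real-analytic delay arguments, if $\alpha$ is irrational and the number of distinct eigenvalues below $\lambda$ is $o(\lambda^{1/\alpha})$. Counterexamples with increasing delay arguments show that no rational order can be allowed, that $o$ cannot be replaced by $O$, and that analytic cannot be replaced by $C^\infty$. As an example, the test is correct for the Dirichlet Laplacian on all bounded domains of $\mathbb R^d$, with no boundary regularity assumed, if and only if $\alpha$ is irrational and $\alpha<2/d$.

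## 1. Introduction

The subject of this paper is the multi-delay control system
$$
{}^CD_t^\alpha u(t)+Au(t)=F\big(t,u(\delta_1(t)),\dots,u(\delta_p(t))\big)+\sum_{j=1}^qB_j\mu(\sigma_j(t)) \tag{1}
$$
with the fractional nonlocal condition
$$
{}^LD_t^{1-\alpha}[u(0)-u_0]=h[u(t)], \tag{2}
$$
introduced by Debbouche and Torres [6]. Here $0<\alpha<1$, $t\in J=[0,a]$, and the state lies in an infinite-dimensional real Hilbert space $H$. We take $A$ self-adjoint and positive, with compact inverse. The control $\mu$ takes values in a Hilbert space $U$, the operators $B_j:U\to H$ are bounded, and the delay arguments satisfy $0\le\delta_i(t),\sigma_j(t)\le t$.

A standard way to verify approximate controllability is the resolvent condition of Bashirov and Mahmudov [4], which was carried over to fractional systems in [14]. For (1)–(2), it is formulated in [6, Section 2] with the operator
$$
\Gamma_a=\int_0^a r^{\alpha-1}T_\alpha(r)\,[B_1B_1^*+\dots+B_qB_q^*]\,T_\alpha^*(r)\,dr,
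$$
where $T_\alpha$ is the solution operator recalled below. The linear system is asserted there to be approximately controllable if and only if
$$
\beta(\beta I+\Gamma_a)^{-1}\to0\quad\text{strongly as }\beta\to0^+. \tag{R}
$$
Since $\Gamma_a$ does not contain the $\sigma_j$, this says that $q$ delayed copies of one control are as effective as $q$ independent controls. Some restriction is needed, as the case $\sigma_1=\sigma_2$, $B_1=-B_2$ shows. It is natural to ask how far the assertion holds once such degenerate cases are excluded.

For ordinary systems with a constant control delay, a rank test free of the delay is classical [15]. Time-varying control delays are treated in [8] for first-order infinite-dimensional systems, and in [2, 3, 9] for finite-dimensional fractional systems. The general criteria obtained there use operators or Gramians built from the delays themselves. We know of no earlier result that decides when these can be replaced by (R) for delay arguments that may cross, turn back, or meet at the final time.

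Our objective is to show that the answer depends on the arithmetic of $\alpha$ and on the density of the spectrum. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $A$, and put $x_n=\lambda_n^{1/\alpha}$. For pairwise distinct analytic delay arguments, positive on $(0,a)$, we prove the following.

- If $\alpha$ is irrational and $x_n/n\to\infty$, then (R) is necessary and sufficient, for every $a$ (Theorem 3.3).
- If $\alpha$ is rational, then for every $A$ and every $a$ there are delays and operators $B_j$ for which (R) is not sufficient (Theorem 3.6).
- If the gaps $x_{n+1}-x_n$ are bounded, then such counterexamples exist for all small $a$, whatever $\alpha$ is. If the gaps tend to zero, they exist for every $a$ (Theorem 3.8).

This settles the question whenever the gaps have a limit in $[0,\infty]$. At irrational orders, irregular spectra satisfying neither spectral condition are not covered. The counterexamples refute the resolvent lemma of [6]. They do not contradict the passage from linear to semilinear controllability studied there.

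Several tools are borrowed. Lemma 3.1 adapts Turán's proof [17] of the Fabry–Pólya gap theorem [13]. The separation of the exponents $\alpha n+l$ at irrational $\alpha$ is used in inverse problems; see Ashurov and Yamamoto [1]. Lemma 3.5 uses the device behind Tougeron's implicit function theorem [16], and Lemma 3.7 rests on an Abel–Plana formula for irregular nodes.

Section 2 fixes the definitions and reduces the problem to scalar functions. Section 3 contains the positive theorem and the counterexamples. In Section 4 we compute the critical order for concrete equations.

## 2. Preliminaries

We first collect the facts on Mittag-Leffler functions that we need (see [7, 12]). As $|w|\to\infty$,
$$
E_\alpha(w)=\begin{cases}\alpha^{-1}\exp(w^{1/\alpha})+O(1/|w|),&|\arg w|\le 3\alpha\pi/4,\\ O(1/|w|),&3\alpha\pi/4\le|\arg w|\le\pi.\end{cases} \tag{3}
$$
For $x\ge0$ one has $0<E_{\alpha,\alpha}(-x)\le C/(1+x)$, and
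$$
\tfrac{d}{dr}E_\alpha(-\lambda r^\alpha)=-\lambda r^{\alpha-1}E_{\alpha,\alpha}(-\lambda r^\alpha).
$$
Let $\mathrm{Ha}(\varepsilon)$ be the Hankel contour formed by the circle $|s|=\varepsilon$ and both sides of $(-\infty,-\varepsilon]$. For $x,z,\varepsilon>0$,
$$
E_\alpha(-x^\alpha z)=\frac1{2\pi i}\int_{\mathrm{Ha}(\varepsilon)}e^{xs}\frac{s^{\alpha-1}}{s^\alpha+z}\,ds. \tag{4}
$$
For $0<\operatorname{Re}s<1$,
$$
\int_0^\infty E_\alpha(-z)z^{s-1}dz=K(s):=\frac{\pi}{\sin(\pi s)\,\Gamma(1-\alpha s)}. \tag{5}
$$
Put $\theta=\pi/\alpha-\pi/2$. By Stirling's formula, as $|\operatorname{Im}s|\to\infty$ in a vertical strip,
$$
\log|K(s)|=-\alpha\theta|\operatorname{Im}s|+O(\log|\operatorname{Im}s|). \tag{6}
$$

We also use two classical inequalities.

**Lemma 2.1.**

1. (Turán; see [11].) There is an absolute constant $C$ with the following property. If $p(t)=\sum_{k=1}^na_ke^{i\omega_kt}$ with real $\omega_k$, and $I'\subset I$ are bounded intervals, then $\sup_I|p|\le(C|I|/|I'|)^{n-1}\sup_{I'}|p|$.
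2. (Bernstein; see [5, Chapter 11].) If $f\in L^1(\mathbb R)$ is entire of exponential type at most $\omega$, then $\|f'\|_{L^1}\le\omega\|f\|_{L^1}$.

Let $P_n$ be the eigenprojection of $\lambda_n$, and let $S_\alpha(t)=E_\alpha(-t^\alpha A)$ and $T_\alpha(t)=E_{\alpha,\alpha}(-t^\alpha A)$. Throughout, $F:J\times H^p\to H$ and $h:H\to H$ are continuous and bounded, and all delay arguments are continuous.

**Definition 2.2** (cf. [6]). Given $u_0,v_0\in H$ and $\mu\in C(J,U)$, a *mild solution* of (1)–(2) is a function $u\in C(J,H)$ with $u=\mathcal Nu+\mathcal L\mu$, where
$$
\begin{aligned}
\mathcal Nu(t)&=S_\alpha(t)\Big[u_0+v_0+\frac1{\Gamma(1-\alpha)}\int_0^t\frac{h[u(s)]}{(t-s)^\alpha}ds\Big]\\
&\qquad+\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)F\big(s,u(\delta_1(s)),\dots,u(\delta_p(s))\big)ds,\\
\mathcal L\mu(t)&=\sum_j\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)B_j\mu(\sigma_j(s))\,ds.
\end{aligned}
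$$
The system is *approximately controllable* on $J$ if the values $u(a)$ of its mild solutions are dense in $H$. We write $L\mu=\mathcal L\mu(a)$.

The next lemma is a routine variant of the Schauder argument in [6, 10].

**Lemma 2.3.** *System (1)–(2) is approximately controllable on $J$ if and only if $L$ has dense range.*

*Proof.* The map $\mathcal N$ is continuous. Put $\Pi_m=P_1+\dots+P_m$. The norms of $(I-\Pi_m)S_\alpha(t)$ and $(I-\Pi_m)T_\alpha(t)$ are at most $C/(1+\lambda_mt^\alpha)$, and the integral containing $h$ is $O(t^{1-\alpha})$. Hence $(I-\Pi_m)\mathcal Nu(t)\to0$ uniformly in $t$ and $u$. For fixed $m$, the functions $\Pi_m\mathcal Nu$ are bounded and equicontinuous, with values in a finite-dimensional space. So the range of $\mathcal N$ is relatively compact.

If $0\ne\varphi\perp\operatorname{ran}L$, then $\langle u(a),\varphi\rangle$ is bounded over all mild solutions, and approximate controllability fails.

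Suppose that $\operatorname{ran}L$ is dense, and fix $u_a\in H$ and $\varepsilon>0$. Cover the closure of $\{u_a-\mathcal Nu(a):u\in C(J,H)\}$ by finitely many $\varepsilon$-balls with centres $L\mu_i$. A partition of unity gives a continuous map $y\mapsto\mu_y\in\operatorname{conv}\{\mu_i\}$ on this set, with $\|L\mu_y-y\|<\varepsilon$. By Schauder's theorem, $u\mapsto\mathcal Nu+\mathcal L\mu_{u_a-\mathcal Nu(a)}$ has a fixed point. It is a mild solution with $\|u(a)-u_a\|<\varepsilon$. ∎

**Definition 2.4.** The delay arguments $\sigma_1,\dots,\sigma_q$ are *admissible* if they are pairwise distinct functions, real-analytic on the closed interval $J$, and $0<\sigma_j(t)\le t$ for $0<t<a$. The resolvent test is *valid* for $(\alpha,A)$ if (R) is equivalent to approximate controllability for all $a$, $q$, $U$, $B_j$ and all admissible delay arguments.

Let $\mathcal M$ be the space of functions
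$$
G(r)=\Psi(r^\alpha),\qquad \Psi(z)=\sum_nc_nE_\alpha(-\lambda_nz),\qquad c_n\in\mathbb R,\quad\sum_n\lambda_n|c_n|<\infty.
$$
When $G$ carries an index $j$, we write $\Psi_j$ and $c_{jn}$. Sectors in the variable $r$ lie on the Riemann surface of the logarithm. By (3), each $G\in\mathcal M$ is holomorphic for $|\arg r|<\theta$, is continuous on $[0,\infty)$, and tends to $0$ at $+\infty$. Moreover, $|G'(r)|\le Cr^{\alpha-1}$ for $r>0$.

**Lemma 2.5.** *Let $G_j\in\mathcal M$ be finitely many functions, let $\gamma_j>0$, and let $m_j$ be distinct positive integers. If $\sum_j\Psi_j(\gamma_jZ^{m_j})=0$ for all $Z>0$, then all $c_{jn}$ vanish.*

*Proof.* Taking Mellin transforms on $\operatorname{Re}s=1/2$ gives
$$
\sum_jm_j^{-1}\gamma_j^{-s/m_j}K(s/m_j)\sum_nc_{jn}\lambda_n^{-s/m_j}=0.
$$
The Dirichlet series are bounded on this line. By (6), the one with the largest $m_j$ tends to zero as $|\operatorname{Im}s|\to\infty$. Its coefficients are recovered as mean values along the line, so they vanish. Remove this term and repeat. ∎

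For $\varphi\in H$ and $v\in U$, define $G_j\in\mathcal M$ by
$$
c_{jn}=\lambda_n^{-1}\langle P_nB_jv,\varphi\rangle. \tag{7}
$$

**Lemma 2.6.**

1. *We have $\varphi\perp\operatorname{ran}L$ if and only if, for all $v\in U$ and $f\in C(J)$,*
$$
\sum_j\int_0^af(\sigma_j(a-r))\,G_j'(r)\,dr=0. \tag{8}
$$
2. *We have $\Gamma_a\varphi=0$ if and only if $G_j=0$ for all $j$ and $v$, that is, if and only if $B_j^*P_n\varphi=0$ for all $j$ and $n$.*
3. *Condition (R) is equivalent to $\ker\Gamma_a=\{0\}$.*

*Proof.* Since $G_j'(r)=-r^{\alpha-1}\langle T_\alpha(r)B_jv,\varphi\rangle$, the left side of (8) is $-\langle L(fv),\varphi\rangle$. The controls $fv$ span a dense subspace of $C(J,U)$, which proves the first assertion. Next,
$$
\langle\Gamma_a\varphi,\varphi\rangle=\sum_j\int_0^ar^{\alpha-1}\|B_j^*T_\alpha(r)\varphi\|^2dr
$$
vanishes exactly when all $G_j$ are constant on $J$. By analyticity and decay they are then zero, and Lemma 2.5 applies. The third assertion follows from the spectral theorem. ∎

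## 3. Main results

We use two mutually exclusive hypotheses on $x_n=\lambda_n^{1/\alpha}$:

- **(H₁)** $x_n/n\to\infty$, that is, $\#\{n:\lambda_n\le\lambda\}=o(\lambda^{1/\alpha})$.
- **(H₂)** $\ell:=\limsup_n(x_{n+1}-x_n)<\infty$.

We first prove that the test is valid at irrational orders under (H₁), and then construct the counterexamples.

**Lemma 3.1.** *Assume (H₁). If $G\in\mathcal M$ continues holomorphically to a neighbourhood of one point of the ray $\arg r=\theta$, then $\Psi$ extends holomorphically to a neighbourhood of $z=0$.*

*Proof.* Put $D(s)=\sum_nc_ne^{x_ns}$ for $\operatorname{Re}s<0$.

*Step 1. $D$ continues across a point of the imaginary axis.* For $r=e^{i\pi/\alpha}s$ we have $-r^\alpha=s^\alpha$, and the ray becomes $\arg s=-\pi/2$. By (3), the series
$$
\sum_nc_n\big[E_\alpha(\lambda_ns^\alpha)-\alpha^{-1}e^{x_ns}\big]
$$
converges uniformly for $|\arg s|\le3\pi/4$. For $-3\pi/4<\arg s<-\pi/2$, its sum is $G(r)-\alpha^{-1}D(s)$. Hence $D$ extends to a bounded holomorphic function on some disc $|s-it_0|<3\delta$, with $t_0$ real.

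*Step 2. $D$ continues across $0$.* Cauchy's estimates give
$$
|D^{(m)}(-\delta/2+it)|\le Cm!\,\delta^{-m},\qquad |t-t_0|\le\delta.
$$
Choose $\Lambda\ge2/\delta$ with $e\Lambda e^{-\delta\Lambda/2}\le1/\delta$. For $x>\Lambda m$,
$$
x^me^{-\delta x/2}\le(\Lambda m)^me^{-\delta\Lambda m/2}\le m!\,\delta^{-m}.
$$
Thus the terms of $D^{(m)}(-\delta/2+it)$ with $x_n>\Lambda m$ contribute $O(m!\,\delta^{-m})$ for all real $t$. By (H₁), only $o(m)$ terms remain. Turán's inequality, applied to their sum, yields
$$
|D^{(m)}(-\delta/2)|\le e^{o(m)}m!\,\delta^{-m}.
$$
The Taylor series of $D$ at $-\delta/2$ therefore has radius at least $\delta$, and $D$ is holomorphic for $|s|<\delta/2$.

*Step 3. Conclusion.* For $z>0$ and $0<\varepsilon<\delta/4$, formula (4) gives
$$
\sum_nc_ne^{-\varepsilon x_n}E_\alpha(-\lambda_nz)=\frac1{2\pi i}\int_{\mathrm{Ha}(\varepsilon/2)}D(s-\varepsilon)\frac{s^{\alpha-1}}{s^\alpha+z}\,ds.
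$$
By Step 2, the contour may be replaced by $\mathrm{Ha}(\delta/4)$. Since $D$ decays exponentially on the negative axis, we may then let $\varepsilon\to0$. This represents $\Psi(z)$ by an integral that is holomorphic for $|z|<(\delta/4)^\alpha$. ∎

**Lemma 3.2.** *Assume (H₁), and let $\alpha$ be irrational. Let $\rho_1,\dots,\rho_q$ be pairwise non-proportional real-analytic germs at $0$, with $\rho_j(0)=0$ and $\rho_j(\xi)>0$ for small $\xi>0$. Suppose that $G_j\in\mathcal M$ and*
$$
\sum_jG_j(\rho_j(\xi))=\Phi(\xi)\quad\text{for small }\xi>0, \tag{9}
$$
*where $\Phi$ is holomorphic at $0$. Then all $G_j$ vanish.*

*Proof.* Write $\rho_j(\xi)=(\xi e^{w_j(\xi)})^{m_j}$, where $m_j\ge1$ is an integer and $w_j$ is holomorphic at $0$ with real Taylor coefficients.

*Step 1. The curves $\arg\rho_j=\theta$ are disjoint near $0$.* For $\xi=te^{i\vartheta}$,
$$
\arg\rho_j(\xi)=m_j\big(\vartheta+\operatorname{Im}w_j(te^{i\vartheta})\big).
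$$
For small $t>0$, this is strictly increasing in $\vartheta$ and vanishes at $\vartheta=0$. It equals $\theta$ at a unique $\vartheta_j(t)$, and $\vartheta_j(t)\to\theta/m_j$ as $t\to0$.

We claim that $\vartheta_i(t)\ne\vartheta_j(t)$ for $i\ne j$ and all small $t$. This is clear if $m_i\ne m_j$. If $m_i=m_j=m$, non-proportionality gives $w_i-w_j=b_0+b_l\xi^l+O(\xi^{l+1})$, with real $b_0$, real $b_l\ne0$ and $l\ge1$. Equality of the two angles would imply
$$
0=\operatorname{Im}(w_i-w_j)(te^{i\vartheta_j(t)})=b_lt^l\big(\sin(l\theta/m)+o(1)\big).
$$
This is impossible for small $t$, because $\theta/\pi=1/\alpha-1/2$ is irrational.

*Step 2. Every $\Psi_j$ is holomorphic at $0$.* Suppose that the set $I$ of indices for which this fails is nonempty. Fix $t$ so small that Step 1 applies and that $\Phi$ and the terms of (9) with $j\notin I$ are holomorphic for $0<|\xi|<2t$, with unrestricted argument. Choose $j\in I$ with the least $\vartheta_j(t)$.

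All other terms of (9) are holomorphic near the closed arc $\{te^{i\vartheta}:0\le\vartheta\le\vartheta_j(t)\}$. Hence $G_j\circ\rho_j$ continues across the endpoint of this arc. As $\rho_j$ is locally biholomorphic there, $G_j$ continues across a point of $\arg r=\theta$. Lemma 3.1 now contradicts $j\in I$.

*Step 3. Separation of the terms.* Write $\Psi_j(z)=\sum_la_{j,l}z^l$. The function
$$
\sum_j\Psi_j\big(Z^{m_j}e^{\alpha m_jw_j(\xi)}\big)-\Phi(\xi)
$$
is holomorphic at $(Z,\xi)=(0,0)$ and vanishes for $Z=\xi^\alpha$, $\xi>0$. The numbers $\alpha n+l$, with integers $n,l\ge0$, are distinct and form a discrete set. A nonzero monomial $Z^n\xi^l$ with least $\alpha n+l$ would therefore dominate as $\xi\to0^+$. So the function vanishes identically, and
$$
\sum_{j:\,m_j\mid n}a_{j,n/m_j}\,e^{\alpha nw_j(\xi)}=0,\qquad n\ge1. \tag{10}
$$

Call $i$ and $j$ equivalent if $w_i-w_j$ is constant, and choose one $w_j$ from each class. Take a real point near $0$ at which their derivatives are distinct. At that point, the Wronskian of the chosen functions $e^{\alpha nw_j}$, divided by their product, is a polynomial in $\alpha n$ whose leading coefficient is a nonzero Vandermonde determinant. Hence these functions are linearly independent for large $n$, and (10) then holds separately for each class $\mathcal C$.

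With $\gamma_j=e^{\alpha m_jw_j(0)}$, it follows that $\sum_{j\in\mathcal C}\Psi_j(\gamma_jZ^{m_j})$ is a polynomial near $0$, and so on all of $(0,\infty)$. It tends to zero at infinity, and is therefore zero. Within a class, the $m_j$ are distinct by non-proportionality. Lemma 2.5 completes the proof. ∎

**Theorem 3.3.** *Assume (H₁), and let $\alpha$ be irrational. For every $a>0$, all bounded $B_j$ and all admissible delay arguments,*
$$
\overline{\operatorname{ran}L}=(\ker\Gamma_a)^\perp.
$$
*In particular, (1)–(2) is approximately controllable on $J$ if and only if (R) holds.*

*Proof.* By Lemma 2.6, it suffices to show that (8) forces all $G_j$ to vanish. Put $\tau_j(r)=\sigma_j(a-r)$. Identity (8) says that a finite signed measure is zero, so it holds for all bounded Borel $f$.

Fix an index $j_0$, let $y=\tau_{j_0}(0)$, and let $\varsigma=\pm1$ be the sign of $\tau_{j_0}-y$ just to the right of $0$. The functions $\tau_j-y$ are analytic and nonconstant, so they have finitely many zeros in $J$. Let $m$ be a common multiple of the orders of these zeros.

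For small $\xi>0$, the set
$$
\{r\in J:0<\varsigma(\tau_j(r)-y)<\xi^m\}
$$
is a finite disjoint union of intervals. Each has endpoints $r_0$ and $r_0\pm\rho(\xi)$, where $\tau_j(r_0)=y$ and $\rho$ is analytic at $0$. Indeed, on the relevant side of a zero of order $l$ we can write $\varsigma(\tau_j(r_0\pm s)-y)=\chi(s)^l$, with $\chi$ analytic and $\chi(0)=0<\chi'(0)$. Then $\rho(\xi)=\chi^{-1}(\xi^{m/l})$.

Apply (8) to the indicator of $\{t:0<\varsigma(t-y)<\xi^m\}$. The intervals with $r_0>0$ contribute functions holomorphic at $\xi=0$, because $G_j$ is analytic on $(0,\infty)$. Those with $r_0=0$ give a relation of the form (9), over a set of indices containing $j_0$, in which
$$
\tau_j(\rho_j(\xi))=y+\varsigma\xi^m.
$$

Suppose that two of these germs are proportional, say $\rho_i=c\rho_j$ with $0<c\le1$. Then $\tau_i(cr)=\tau_j(r)$ near $0$, and hence on $J$. At $r=a$ we get $\sigma_i((1-c)a)=\sigma_j(0)=0$. Admissibility forces $c=1$, and then $i=j$. So Lemma 3.2 applies and gives $G_{j_0}=0$.

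The last assertion follows from Lemmas 2.3 and 2.6. ∎

We turn to the counterexamples. The following lemma converts a functional identity into a control system.

**Lemma 3.4.** *Let $G_j\in\mathcal M$ be finitely many functions, not all zero. Let $\rho_j$ be smooth diffeomorphisms of $J$ with $\rho_j'>1/2$ and*
$$
\sum_jG_j(\rho_j(r))=0,\qquad r\in J. \tag{11}
$$
*Put $\sigma_j(t)=\frac12\big(a-\rho_j^{-1}(a-t)\big)$, so that $\sigma_j(0)=0$ and $0<\sigma_j'<1$. Then there are bounded $B_j$, with $U=H$, such that (R) holds but (1)–(2) is not approximately controllable on $J$. If the eigenvalues of $A$ are simple, one can take $U=\mathbb R$.*

*Proof.* Choose a unit eigenvector $e_n$ for each $\lambda_n$, and set
$$
\varphi_n=\Big(\lambda_n\sum_j|c_{jn}|\Big)^{1/2},\qquad
\varphi=\sum_n\varphi_ne_n\ne0,\qquad
b_j=\sum_{\varphi_n\ne0}\frac{\lambda_nc_{jn}}{\varphi_n}e_n.
$$
Both series converge in $H$. Let $\Pi$ be the orthogonal projection onto $\{e_n:\varphi_n\ne0\}^\perp$, and define $B_jv=\langle v,\varphi\rangle b_j+\Pi v$.

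The functions given by (7) are $\langle v,\varphi\rangle G_j$. Substituting $\rho_j(r)$ for $r$ in the $j$th integral turns the left side of (8) into
$$
\langle v,\varphi\rangle\int_0^af\Big(\frac{a-r}2\Big)\frac d{dr}\sum_jG_j(\rho_j(r))\,dr=0.
$$
Thus $\varphi\perp\operatorname{ran}L$, and the system is not approximately controllable.

Now let $w\in P_nH$ satisfy $B_j^*w=\langle w,b_j\rangle\varphi+\Pi w=0$ for all $j$. The two summands are orthogonal, so both vanish. From $\Pi w=0$, either $w=0$, or $\varphi_n\neq0$ and $w$ is a multiple of $e_n$. In the second case some $c_{jn}$ is nonzero, and $\langle w,b_j\rangle=0$ again gives $w=0$. Hence (R) holds by Lemma 2.6.

For simple eigenvalues, the same argument works with $U=\mathbb R$ and $B_j1=b_j+\sum_{\varphi_n=0}2^{-n}e_n$. ∎

Identities of the form (11) exist as soon as $\mathcal M$ contains enough convergent series in a root of $r$.

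**Lemma 3.5.** *Let $k\ge1$ be an integer, and let $b>a^{1/k}$. Suppose that $G_2,\dots,G_{k+1}\in\mathcal M$ satisfy $G_j(r)=\Phi_j(r^{1/k})$ on $J$, where the $\Phi_j$ are nonconstant and holomorphic for $|\zeta|<b$. Suppose also that the orders of vanishing of $\zeta\Phi_j'(\zeta)$ at $0$ are distinct modulo $k$.*

*Then there are $G_0,G_1\in\mathcal M$ and pairwise distinct analytic diffeomorphisms $\rho_0,\dots,\rho_{k+1}$ of $J$, with $\rho_j'>1/2$, for which (11) holds.*

*Proof.* Put $G_1=-\sum_{j\ge2}jG_j$ and $G_0=-\sum_{j\ge1}G_j$, and define $\Phi_1,\Phi_0$ in the same way. Then
$$
\sum_j\Phi_j=0,\qquad\sum_jj\,\Phi_j=0. \tag{12}
$$

A function holomorphic in a disc about $0$ is uniquely of the form $f(\zeta)=\sum_{l=0}^{k-1}\zeta^lf_l(r)$, where $r=\zeta^k$. Write $[f]=(f_0,\dots,f_{k-1})^T$. Let $\mathbf M(r)$ be the matrix with columns $[\zeta\Phi_j']$, $2\le j\le k+1$. In a sum $\sum_{j\ge2}f_j(\zeta^k)\,\zeta\Phi_j'(\zeta)$, the nonzero terms have different orders at $0$ and cannot cancel. Therefore $\det\mathbf M\not\equiv0$.

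Fix $a<a'<b^k$. Let $\eta=(\eta_2,\dots,\eta_{k+1})$ and $\eta_0=\eta_1=0$. By (12) and Taylor's formula in $y$,
$$
\Big[\sum_j\Phi_j\big(\zeta e^{y(j+\eta_j)}\big)\Big]=y\,\mathbf M(r)\eta+y^2\,\mathbf N(r,y,\eta). \tag{13}
$$
Here $\mathbf N$ is bounded and holomorphic for $|r|<a'$, $|\eta_j|<1$ and $|y|$ small, and is real for real arguments.

Take $y(r)=\varepsilon(a-r)\det\mathbf M(r)$, and consider the equation
$$
\eta(r)=-\varepsilon(a-r)\operatorname{adj}\mathbf M(r)\,\mathbf N(r,y(r),\eta(r)).
$$
We work with holomorphic functions $\eta$ on $|r|<a'$ that are real on the real axis and satisfy $|\eta_j|\le1/4$. For small $\varepsilon>0$, Cauchy's estimates show that the right side is a contraction of this set in the supremum norm. Its fixed point satisfies $\mathbf M\eta=-y\mathbf N$, so (13) vanishes.

Define
$$
\rho_j(r)=r\exp\big(k\,y(r)(j+\eta_j(r))\big).
$$
These functions fix $0$ and $a$, and tend to the identity uniformly on $|r|<a'$ as $\varepsilon\to0$. For small $\varepsilon$ they are therefore diffeomorphisms of $J$ with $\rho_j'>1/2$. They are distinct because $y\not\equiv0$ and $|\eta_j|\le1/4$. The vanishing of (13) gives (11). ∎

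**Theorem 3.6.** *Let $\alpha=m/k$ in lowest terms. For every $A$ and every $a>0$, there are $k+2$ admissible delay arguments with $0<\sigma_j'<1$, and bounded operators $B_j$, such that (R) holds but (1)–(2) is not approximately controllable on $J$.*

*Proof.* With $\zeta=r^{1/k}$,
$$
E_\alpha(-\lambda r^\alpha)=\sum_{l\ge0}\frac{(-\lambda)^l\zeta^{ml}}{\Gamma(\alpha l+1)}.
$$
For $1\le i\le k$, take the divided difference in $\lambda$ at $\lambda_1,\dots,\lambda_{i+1}$. It belongs to $\mathcal M$, is entire in $\zeta$, and vanishes at $0$ to order exactly $im$. These orders are distinct modulo $k$. Apply Lemmas 3.5 and 3.4. ∎

At irrational orders, no nonzero finite sum in $\mathcal M$ is a power series in a root of $r$. Under (H₂) we shall produce infinite sums that are. The first step is to represent a large class of functions in $\mathcal M$, up to an error holomorphic in $r^\alpha$.

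Let $Y$ be the real Banach space of functions holomorphic for $|\arg r|<\pi/\alpha$ and real for $r>0$, with finite norm
$$
\|g\|_Y=\sup|g(r)|\,(1+|r|)^5\,|r|^{-4}.
$$
Let $X_R$ be the real Banach space of bounded holomorphic functions on $|z|<R^\alpha$ that are real on the real axis.

**Lemma 3.7.** *Assume (H₂) and $4a\ell<1$. There are $R>a$ and a bounded linear operator $\mathcal R:Y\to X_R$ such that, for every $g\in Y$, the function $g(r)+(\mathcal Rg)(r^\alpha)$ agrees on $(0,R)$ with an element of $\mathcal M$.*

*Proof. Step 1. An integral representation of $g$.* The Mellin transform $\tilde g(s)=\int_0^\infty g(r)r^{s-1}dr$ is holomorphic for $-4<\operatorname{Re}s<1$. Rotating the ray of integration gives
$$
|\tilde g(s)|\le C\|g\|_Ye^{-\pi|\operatorname{Im}s|/\alpha},\qquad-3\le\operatorname{Re}s\le\alpha/2.
$$
The function $1/K(s/\alpha)$ is holomorphic in this strip. By (6), it grows at most like a polynomial times $e^{\theta|\operatorname{Im}s|}$. Since $\pi/\alpha-\theta=\pi/2$, the function
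$$
c(x)=\frac\alpha{2\pi i}\int_{\operatorname{Re}s=\alpha/2}\frac{\tilde g(s)}{K(s/\alpha)}\,x^{s-1}ds
$$
is holomorphic for $|\arg x|<\pi/2$ and real for $x>0$. The line can be moved to $\operatorname{Re}s=-3$, so
$$
|c(x)|\le C\|g\|_Y\min\big(|x|^{\alpha/2-1},|x|^{-4}\big),\qquad|\arg x|\le\pi/4. \tag{14}
$$
Moreover,
$$
g(r)=\int_0^\infty c(x)E_\alpha(-x^\alpha r^\alpha)\,dx,\qquad r>0, \tag{15}
$$
because, by (5) and Mellin inversion, both sides have the same Mellin transform on $\operatorname{Re}s=\alpha/4$.

*Step 2. A quadrature rule.* Choose $\kappa>\ell$ with $4a\kappa<1$, and put $\omega=1/(2\kappa)$ and $R=\omega/2>a$. There is $n_0\ge1$ such that each interval $[n\kappa,(n+1)\kappa)$ with $n\ge n_0$ contains some $x_i$. Choose one and call it $t_n$. For integers $n<n_0$, put $t_n=n\kappa$.

Let $f\in L^1(\mathbb R)$ be entire of exponential type at most $\omega$. Summing over the intervals and using Bernstein's inequality,
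$$
\Big|\,\|f\|_{L^1}-\kappa\sum_n|f(t_n)|\,\Big|\le\kappa\|f'\|_{L^1}\le\tfrac12\|f\|_{L^1}.
$$
Thus $(f(t_n))$ is summable and $|\int f|\le2\kappa\sum_n|f(t_n)|$. The Hahn–Banach theorem, applied first to real $f$, gives a bounded real sequence $(w_n)$ such that
$$
\int_{\mathbb R}f=\sum_{n\in\mathbb Z}w_nf(t_n)\quad\text{for all such }f. \tag{16}
$$

*Step 3. A substitute for the cotangent.* Put
$$
\psi(x)=\frac{\sin\omega x}{\omega x},\qquad
e(s,x)=\frac1{s-x}+\frac{1-\psi(x)}x,\qquad
Q(s)=\sum_nw_n\,e(s,t_n).
$$
For non-real $s$, we have $e(s,x)=O(x^{-2})$ on $\mathbb R$ and $\int_{\mathbb R}e(s,x)\,dx=-i\pi\operatorname{sgn}\operatorname{Im}s$. The function
$$
x\mapsto e(s,x)-\frac{\psi(x)}{\psi(s)(s-x)}
$$
is entire, of type at most $\omega$, and integrable. By (16),
$$
Q_0(s):=Q(s)+i\pi\operatorname{sgn}\operatorname{Im}s
=\frac1{\psi(s)}\Big(\sum_n\frac{w_n\psi(t_n)}{s-t_n}-\int_{\mathbb R}\frac{\psi(x)}{s-x}dx\Big).
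$$
By the Cauchy–Schwarz inequality, the bracket is bounded for $|\operatorname{Im}s|\ge1$. Hence
$$
|Q_0(s)|\le C|s|\,e^{-\omega|\operatorname{Im}s|},\qquad|\operatorname{Im}s|\ge1. \tag{17}
$$

*Step 4. Summation.* Let $t_*=(n_0-\frac12)\kappa$ and $\Sigma=\{s:|\arg(s-t_*)|\le\pi/4\}$, with positively oriented boundary. This sector contains exactly the nodes $t_n$ with $n\ge n_0$. On $\partial\Sigma$ we have $|s-t_n|\ge|t_n-t_*|/\sqrt2$, and therefore $\sum_n|e(s,t_n)|\le C(1+|s|)$.

For $z>0$, the function $f_z(s)=c(s)E_\alpha(-s^\alpha z)$ is $O(|s|^{-4})$ in $\Sigma$, by (3) and (14). Integrating termwise, we obtain
$$
\sum_{n\ge n_0}w_nf_z(t_n)=\frac1{2\pi i}\int_{\partial\Sigma}f_zQ\,ds
=\int_{t_*}^\infty f_z\,dx+\frac1{2\pi i}\int_{\partial\Sigma}f_zQ_0\,ds.
$$
For the second equality, the two integrals of $f_z$ along the boundary rays were moved to the real axis.

For $z=r^\alpha$, the left side belongs to $\mathcal M$, since each $t_n^\alpha$ with $n\ge n_0$ is an eigenvalue and $c(t_n)=O(n^{-4})$. By (15), the right side is $g(r)+(\mathcal Rg)(z)$, where
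$$
(\mathcal Rg)(z)=-\int_0^{t_*}f_z\,dx+\frac1{2\pi i}\int_{\partial\Sigma}f_zQ_0\,ds.
$$
For complex $|z|<R^\alpha$, (3) gives $|E_\alpha(-s^\alpha z)|\le Ce^{\omega|s|/2}$. On $\partial\Sigma$ we have $|\operatorname{Im}s|\ge(|s|-t_*)/\sqrt2$. By (14) and (17), $\mathcal Rg$ is holomorphic in this disc and bounded by $C\|g\|_Y$. It is real for $z>0$, so it belongs to $X_R$. ∎

**Theorem 3.8.** *Let $0<\alpha<1$, and assume (H₂) and $4a\ell<1$. There are $\lceil4/\alpha\rceil+2$ admissible delay arguments with $0<\sigma_j'<1$, and bounded operators $B_j$, such that (R) holds but (1)–(2) is not approximately controllable on $J$.*

*Proof.* Let $k=\lceil4/\alpha\rceil$ and $\zeta=r^{1/k}$, so that $|\arg\zeta|<\pi/4$ on the sector defining $Y$. With $R$ from Lemma 3.7, choose $b>0$ such that $a<b^k<R$. We verify the hypotheses of Lemma 3.5 in three steps.

*Step 1. Splitting a function of $r^\alpha$.* Let $X^0\subset X_R$ consist of the functions vanishing at $0$ to order at least $5/\alpha$. Put $W(\zeta)=\zeta^{4k}(1+\zeta/b)^{-5k}$. For $f\in X^0$, Cauchy's formula on the half-disc $\Delta=\{|\eta|<b,\ \operatorname{Re}\eta>0\}$ gives
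$$
f(r^\alpha)=\frac{W(\zeta)}{2\pi i}\int_{\partial\Delta}\frac{f(\eta^{k\alpha})}{W(\eta)(\eta-\zeta)}\,d\eta
=(\mathcal Ef)(r)+(\mathcal Af)(\zeta),\qquad0<r<b^k, \tag{18}
$$
where $\mathcal E$ is the contribution of the diameter and $\mathcal A$ that of the semicircle.

The function $\mathcal Af$ is holomorphic for $|\zeta|<b$ and divisible by $\zeta^{4k}$. Its Taylor coefficients are bounded real functionals of $f$.

By Schwarz's lemma,
$$
|f(\eta^{k\alpha})/W(\eta)|\le C|\eta|^k\max_{|z|\le b^{k\alpha}}|f(z)|.
$$
For imaginary $\eta$ and $|\arg\zeta|\le\pi/4$, we have $|\eta-\zeta|\ge|\eta|/\sqrt2$. It follows that $\mathcal Ef\in Y$ and
$$
\|\mathcal Ef\|_Y\le C\max_{|z|\le b^{k\alpha}}|f(z)|.
$$
Since $b^{k\alpha}<R^\alpha$, Montel's theorem shows that $\mathcal E:X^0\to Y$ is compact.

*Step 2. Removing the error of Lemma 3.7.* The operator $\mathcal T:X^0\to X_R$ given by $\mathcal Tf=f+\mathcal R\mathcal Ef$ is Fredholm. Its range is closed and of finite codimension, and $\mathcal T$ has a bounded linear right inverse $\mathcal T^+$ on that range.

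Let $V\subset Y$ be the linear span of the functions
$$
g_n=\zeta^{4k}(1+\zeta/b)^{-n},\qquad n\ge5k,
$$
with the norm of $Y$. The subspace $V_1=\{g\in V:\mathcal Rg\in\operatorname{ran}\mathcal T\}$ is closed and of finite codimension in $V$. For $g\in V_1$, put $f_g=\mathcal T^+\mathcal Rg$. Then $\mathcal R(g-\mathcal Ef_g)=f_g$. By Lemma 3.7 and (18),
$$
\Phi_g:=g-\mathcal Ef_g+f_g(r^\alpha)=g+\mathcal Af_g
$$
agrees on $J$ with an element of $\mathcal M$. As a function of $\zeta$, it is holomorphic for $|\zeta|<b$ and divisible by $\zeta^{4k}$.

*Step 3. Prescribing the order of vanishing.* The coefficient of $\zeta^{4k}$ in $g$ is at most $\|g\|_Y$ in absolute value. Hence
$$
V_2=\{g\in V_1:\Phi_g=O(\zeta^{4k+1})\}
$$
is also closed and of finite codimension in $V$.

We claim that the coefficients of $\zeta^{4k+1},\dots,\zeta^{5k}$ in $\Phi_g$ take all values in $\mathbb R^k$ as $g$ ranges over $V_2$. Otherwise, some nontrivial linear combination $\Lambda$ of these coefficients satisfies $\Lambda(g)=-\Lambda(\mathcal Af_g)$ on $V_2$. Then $\Lambda$ is bounded on $V_2$, and hence on $V$.

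On the other hand, $\|g_n\|_Y\le\|g_{5k}\|_Y$, because $|1+\zeta/b|\ge1$ in the sector. The coefficient of $\zeta^{4k+i}$ in $g_n$ is $\binom{-n}{i}b^{-i}$, a polynomial in $n$ of degree exactly $i$. So $\Lambda(g_n)$ is a nonconstant polynomial in $n$ and is unbounded. This contradiction proves the claim.

We can therefore choose functions $\Phi_g$ of orders exactly $4k+1,\dots,5k$. Lemmas 3.5 and 3.4 complete the proof. ∎

**Remark 3.9.**

1. For $\lambda_n=n^\alpha$, Theorem 3.8 shows that $o(\lambda^{1/\alpha})$ cannot be replaced by $O(\lambda^{1/\alpha})$ in (H₁).
2. In the counterexamples $\sigma_j'>0$. For $\alpha>1/2$, the operator $L$ then extends continuously to $L^2(J,U)$, so the counterexamples persist for the controls used in [6].

Finally, smoothness of the delays is never enough.

**Proposition 3.10.** *For every $\alpha$, $A$ and $a$, there are three distinct $C^\infty$ delay arguments with $\sigma_j(0)=0$ and $0<\sigma_j'<1$, and bounded operators $B_j$, such that (R) holds but (1)–(2) is not approximately controllable on $J$.*

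*Proof.* The function $\Psi(z)=E_\alpha(-\lambda_1z)$ has negative derivative on $[0,a^\alpha]$. For $z$ near this interval and small $y$, we can therefore write $\Psi^{-1}(\Psi(z)+y)=z+y\,\Theta(z,y)$, with $\Theta$ analytic. Let $\chi(r)=\varepsilon(a-r)e^{-1/r}$ and
$$
\rho_\pm(r)=r\big(1\pm r^{-\alpha}\chi(r)\,\Theta(r^\alpha,\pm\chi(r))\big)^{1/\alpha}.
$$
Since $\chi$ is flat at $0$, for small $\varepsilon>0$ these are $C^\infty$ diffeomorphisms of $J$ that are $C^1$-close to the identity. With $G(r)=\Psi(r^\alpha)$, they satisfy $G\circ\rho_\pm=G\pm\chi$. Thus $G\circ\rho_++G\circ\rho_--2G=0$, and Lemma 3.4 applies. ∎

## 4. An example

Consider the fractional heat equation
$$
{}^CD_t^\alpha u-\Delta u=\sum_{j=1}^qB_j\mu(\sigma_j(t))\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0, \tag{19}
$$
where $\Omega\subset\mathbb R^d$ is bounded, open and connected. We take $H=L^2(\Omega)$, and $A$ is the Dirichlet Laplacian. No regularity of $\partial\Omega$ is assumed.

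**Corollary 4.1.** *Let $0<\alpha<1$. The resolvent test is valid for (19) on every such $\Omega$ if and only if $\alpha$ is irrational and $\alpha<2/d$.*

*Proof.* Comparison with a cube containing $\Omega$ shows that there are $O(\lambda^{d/2})$ eigenvalues below $\lambda$. If $\alpha d<2$, this gives (H₁), and Theorem 3.3 applies to irrational $\alpha$. Theorem 3.6 excludes rational $\alpha$. It remains to construct a domain satisfying (H₂) when $\alpha d>2$, in which case $d\ge3$.

Let $Q_n$ be an open cube of side $n^{-\alpha/2}$. For $2^i\le n<2^{i+1}$, centre $Q_n$ in a cubical cell of side $2s_i$, where $s_i=2^{-i\alpha/2}$. Stack these cells in horizontal layers over $(0,2)^{d-1}$, one generation after another. Generation $i$ needs height $O(2^is_i^d+s_i)$, which is summable because $\alpha d>2$. We obtain a bounded open box $Q$ in which the closed cubes are disjoint and locally finite.

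Let $p_n$ be the centre of a face of $Q_n$. For small $\varepsilon_n>0$, the set
$$
\Omega=Q\setminus\bigcup_n\big(\partial Q_n\setminus B(p_n,\varepsilon_n)\big)
$$
is open and connected. Let $u_n$ be the normalized first Dirichlet eigenfunction of $Q_n$, extended by zero. Its eigenvalue is $\Lambda_n=d\pi^2n^\alpha$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $B(0,2)$, and put
$$
\tilde u_n(x)=\big(1-\chi((x-p_n)/\varepsilon_n)\big)u_n(x).
$$
This function lies in $H_0^1(\Omega)$ and is smooth in $\Omega$ with bounded Laplacian, so it belongs to $D(A)$. Since $|u_n(x)|\le C_n|x-p_n|$,
$$
\|(A-\Lambda_n)\tilde u_n\|\le C_n'\,\varepsilon_n^{d/2-1},
$$
while $\|\tilde u_n\|\to1$ as $\varepsilon_n\to0$. We can thus choose the $\varepsilon_n$ so that $A$ has an eigenvalue within $1/n$ of each $\Lambda_n$. The numbers $\Lambda_n^{1/\alpha}$ form an arithmetic progression, so (H₂) holds and Theorem 3.8 applies. ∎

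On an interval, which is the setting of the example in [6], and on any bounded plane domain, the test is therefore valid exactly at the irrational orders. For the class of bounded domains in $\mathbb R^3$, the critical order is $2/3$.

The domain constructed above is irregular, but the threshold also occurs for standard operators.

- For the spectral power $A=(-\partial_x^2)^s$, $s>0$, on $(0,\pi)$ with Dirichlet conditions, we have $x_n=n^{2s/\alpha}$. The test is valid if and only if $\alpha$ is irrational and $\alpha<2s$.
- For $A=-\Delta+y_1^2+2y_2^2$ on $L^2(\mathbb R^2)$, the eigenvalues are $1+\sqrt2+2(n_1+\sqrt2\,n_2)$, with integers $n_1,n_2\ge0$. There are $O(\lambda^2)$ of them below $\lambda$, and their gaps near $\lambda$ are $O(1/\lambda)$ because $\sqrt2$ is badly approximable. Hence (H₁) holds for $\alpha<1/2$, and (H₂) holds with $\ell=0$ for $\alpha>1/2$. The test is valid if and only if $\alpha$ is irrational and $\alpha<1/2$. At every other order in $(0,1)$, there are counterexamples for every final time.
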